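# Duelling Bandits with Unknown Drift: Optimal Dynamic Regret without Transitivity or a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

In the duelling bandits problem a learner repeatedly compares two of $K$ actions and sees a noisy verdict. When the preferences drift by a total amount $V$ over $T$ rounds, the optimal dynamic regret against the Condorcet winner is $\tilde\Theta(\sqrt{KT}+(KV)^{1/3}T^{2/3})$. Existing algorithms reach this rate only if they are told $V$, or if the preferences satisfy strong stochastic transitivity and a triangle inequality. Without either, the best published bound grows as $T^{3/4}$, and it still needs an action that dominates all others.

We remove these requirements. One algorithm, given only $K$ and $T$, attains the optimal rate up to logarithmic factors for arbitrary preference matrices. Regret is measured against the current von-Neumann winner, which always exists and includes the Condorcet winner as a special case. The same algorithm has regret $\tilde O(\sqrt{KLT})$ over an unknown number $L$ of stationary phases. Both bounds are tight for strong and weak regret. The main tool is a version of exponential weights that is trained on duels drawn from its own running average, while keeping the optimal dependence on $K$.

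## Notation

| Symbol | Definition |
|---|---|
| $K,\ T$ | Number of actions and time horizon, both at least 2 |
| $\Delta^K$ | Probability distributions on $[K]=\{1,\dots,K\}$ |
| $\lvert y\rvert$ | Sum of the entries of a non-negative vector $y$ |
| $\lVert D\rVert$ | Largest absolute entry of a matrix $D$ |
| $\operatorname{clip}(x)$ | $\max\{-1,\min\{1,x\}\}$ |
| $M^t,\ D^t$ | Outcome matrix in round $t$ and its mean |
| $A_t,B_t,\ Y_t$ | Actions played and outcome observed |
| $u_t,\ \ell_t$ | Von-Neumann winner and loss vector |
| $L,\ V,\ S$ | Stationary phases, total variation, stable segments |
| $\Lambda$ | $\lceil 8\ln(KT)\rceil$, which is at least 12 |
| $\rho_m,\ n_m$ | Accuracy $2^{-m}$ and duration $50K\Lambda^24^m$ of level $m$ |

## 1 Introduction

A preference matrix on $K$ actions has about $K^2$ entries, yet the stationary duelling bandits problem has regret of order $\sqrt{KT}$. An optimal learner therefore cannot afford to estimate the whole matrix. Hilgendorf (2018) avoids doing so in the adversarial Borda setting by drawing the opponent from a known distribution, the uniform one. A single importance-weighted duel then gives an unbiased estimate of the $K$ scores against that distribution, and `Exp3` can be run on those scores.

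We use similar estimates for a different question: *can a learner track drifting preferences at the optimal rate when it knows neither the amount of drift nor any ordering structure?*

Saha and Gupta (2022) obtained the optimal rate when the total variation $V$ is known. Buening and Saha (2023) and Suk and Agarwal (2023) dispensed with this knowledge under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Suk and Agarwal (2024) gave the first adaptive bound in terms of $V$ outside that class. It assumes a dominant action (the general identifiability condition, GIC) and has a worse exponent of $T$. They also identified an obstacle. The algorithms known to have optimal dependence on $K$ without transitivity are based on sparring, whereas the adaptive algorithms are based on elimination.

| Work | Assumption | Needs $V$ | Regret, up to logarithms |
|---|---|---|---|
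| Saha and Gupta (2022) | Condorcet winner | yes | $(KV)^{1/3}T^{2/3}+\sqrt{KT}$ |
| Buening and Saha (2023) | SST and STI | no | $V^{1/3}(KT)^{2/3}+K\sqrt T$ |
| Suk and Agarwal (2023) | SST and STI | no | $(KV)^{1/3}T^{2/3}+\sqrt{KT}$ |
| Suk and Agarwal (2024) | GIC | no | $K^{1/2}V^{1/4}T^{3/4}+(KT)^{2/3}$ |
| **This work** | **none** | **no** | $(KV)^{1/3}T^{2/3}+\sqrt{KT}$ |

*Table 1.1: Dynamic regret in terms of total variation. The earlier rows follow the summary of Suk and Agarwal (2024).*

We answer the question positively. Scores against a known opponent distribution are used twice. A learning routine uses them to produce distributions that no action can beat by much, as long as the environment has barely moved. Randomly timed audits use them to check whether this is still true. A failed audit proves that the environment has drifted, and a passed audit proves that little regret was incurred. Both steps estimate only $K$ numbers at a time.

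Chapter 2 reviews the methods we build on, and Chapter 3 states the problem. Chapter 4 gives the algorithms, Chapter 5 proves the upper and lower bounds, and Chapter 6 discusses limitations.

## 2 Prior Work

### 2.1 Multi-Armed Bandit Problem

#### 2.1.1 `Exp3.P`

Auer et al. (2002) add a bonus, inversely proportional to the sampling probability, to each importance-weighted estimate. This gives high-probability bounds. We use such a bonus together with a truncation in the style of Catoni (2012).

#### 2.1.2 `AdSwitch`, `Ada-ILTCB+`, `MASTER`

Auer, Gajane and Ortner (2019) and Chen et al. (2019) adapt to unknown non-stationarity by scheduling exploration phases of many lengths at random. The latter work replays distributions stored from earlier epochs, and our audit schedule is taken from it. These methods, and the reduction of Wei and Luo (2021), test the rewards of individual actions or policies. In a duel the outcome also depends on the opponent, and every distribution has mean outcome zero against itself.

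Zhang (2026) adapts to an unknown number of switches in adversarial bandits. That guarantee requires an oblivious adversary, which a sparring partner is not.

### 2.2 Duelling Bandits Problem

#### 2.2.1 Borda Winner

`Exp3+UnifK-1` (Hilgendorf, 2018) has static weak regret $O(\sqrt{KT\log K})$. It is an adversarial version of the Borda reduction of Urvoy et al. (2013) and Jamieson et al. (2015). Suk and Agarwal (2024) replace the uniform opponent by a general distribution and call the result a weighted Borda score. All our estimators are of this type.

#### 2.2.2 Condorcet Winner

Besides the results in Table 1.1, `ANACONDA` (Buening and Saha, 2023) has adaptive regret $\tilde O(K\sqrt{S_CT})$, where $S_C$ counts phases with a fixed Condorcet winner. This gives no bound in terms of $V$, since arbitrarily small drift can change the winner in every round.

#### 2.2.3 Von-Neumann Winner

Dudík et al. (2015) introduced the von-Neumann winner and showed that the average play of two sparring learners approaches it. The individual iterates may cycle, so finding that an iterate can be beaten is no evidence of drift.

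Playing the running average in place of the iterate is an idea of Cutkosky (2019) in optimisation and Cai et al. (2025) in games. Hait et al. (2026) obtain last-iterate convergence at rate $t^{-1/2}$ in stationary games with observed opponent actions. Our notion of a balanced distribution follows the exploration conditions of Agarwal et al. (2014) and Saha and Krishnamurthy (2022).

## 3 Definitions

### 3.1 Generation of Outcomes

A *preference matrix* is a skew-symmetric matrix in $[-1,1]^{K\times K}$. The environment fixes preference matrices $D^1,\dots,D^T$ in advance. The outcome matrices $M^t\in\{-1,0,1\}^{K\times K}$ are skew-symmetric, independent across rounds, and satisfy $\mathbb E[M^t]=D^t$.

In round $t$ the learner picks $A_t,B_t\in[K]$ and observes $Y_t=M^t_{A_tB_t}$. In terms of winning probabilities, $D^t_{ij}=2P^t_{ij}-1$.

### 3.2 Generation of Loss Vectors

A *von-Neumann winner* of $D$ is a distribution $u\in\Delta^K$ with $u^\top D\ge0$ in every coordinate. One exists by the minimax theorem. Fix any von-Neumann winner $u_t$ of each $D^t$, and set
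$$\ell_t=(D^t)^\top u_t\in[0,1]^K .$$
If $a$ is a Condorcet winner of $D^t$, we may take $u_t$ to be the point mass on $a$. Then $\ell_t(i)=D^t_{ai}$ is twice the usual Condorcet gap.

### 3.3 Notions of Regret

The dynamic strong and weak regret are
$$R_S(T)=\sum_{t=1}^T\frac{\ell_t(A_t)+\ell_t(B_t)}2,\qquad R_W(T)=\sum_{t=1}^T\min\{\ell_t(A_t),\ell_t(B_t)\}.$$
As $R_W\le R_S$, we prove upper bounds for $R_S$ and lower bounds for $R_W$.

### 3.4 Measures of Non-Stationarity

Let
$$L=1+\sum_{t=2}^T\mathbb 1(D^t\ne D^{t-1}),\qquad V=\sum_{t=2}^T\|D^t-D^{t-1}\|.$$
An interval $I$ of rounds is *stable* if $\|D^s-D^t\|\le\sqrt{K/|I|}$ for all $s,t\in I$. Subintervals of stable intervals are stable. Fix a partition of $[T]$ into as few stable intervals as possible. We call them *segments* and write $S$ for their number.

### 3.5 Balanced Distributions

A distribution $w$ with full support is *$m$-balanced for $D$* if
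$$(Dw)_i+\frac{\rho_m}{Kw(i)}\le 26\Lambda\rho_m\qquad\text{for all }i\in[K].\tag{3.1}$$
Thus no action beats $w$ by much, and an action has very small probability only if it loses to $w$ by a correspondingly large margin. The uniform distribution is $0$-balanced for every preference matrix.

## 4 Algorithms

### 4.1 `Exp3+Avg`

Algorithm 1 turns a $(j-1)$-balanced distribution into a $j$-balanced one. It runs exponential weights against itself, with iterates $p_t$. The duels are drawn from a weighted average $\pi_t$ of the input and the past iterates, and are reweighted to estimate the scores against $p_t$.

> **Algorithm 1: `Exp3+Avg`**
>
> **Input:** a level $j\ge1$ and a distribution $w^{j-1}$.
>
> Set $\rho=\rho_j$ and $h=\rho^2/(2K)$. For all $i$, set $q(i)=1$, $x(i)=1/K$ and $N_1(i)=w^{j-1}(i)/4+2h$.
>
> **For** $t=1,\dots,n_j$:
>
> 1. Set
> $$p_t=\frac q{|q|},\quad \pi_t=\frac{N_t}{|N_t|},\quad b_t=\sum_i\frac{p_t(i)^2}{N_t(i)},\quad \alpha_t=\min\Big\{\frac h{b_t},\,1-|N_t|\Big\}.$$
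> 2. Toss a fair coin. On heads, draw $A_t,B_t$ independently from $\pi_t$, observe $Y_t$, and set
> $$X_t(i)=\frac{2\alpha_t}{\rho}\cdot\frac{\mathbb 1(A_t=i)}{\pi_t(i)}\cdot\frac{p_t(B_t)}{\pi_t(B_t)}\,Y_t .$$
> On tails, set $X_t=0$. The round is then *spare* and is left to the caller.
> 3. For all $i$, set $v_t(i)=\alpha_t/(KN_t(i))$ and multiply $q(i)$ by $\exp(\operatorname{clip}(X_t(i))+3v_t(i))$.
> 4. While some $i$ has $q(i)/|q|>x(i)$, halve $q(i)$ and double $x(i)$.
> 5. Set $N_{t+1}=N_t+\alpha_tp_t$.
>
> **Output:** $w^j=N_{n_j+1}/|N_{n_j+1}|$.

Reweighting the opponent inflates the variance by a factor of at most $b_t$, and the step $\alpha_t$ shrinks to compensate. If $p_t$ could concentrate on one action after another, $b_t$ could be of order $K$ on average, and learning would take $K$ times too long.

Step 4 prevents this. An action loses half its weight whenever its probability passes its record $x(i)$. Each action is penalised only logarithmically often, but the total weight falls with every penalty. This forces the sum of all records to stay logarithmic. The step is related to the threshold-triggered learning-rate changes of Agarwal et al. (2017), and to setting capital aside at new records as in Dawid et al. (2011).

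### 4.2 `Audited Exp3+Avg` (Main Contribution)

Algorithm 2 runs in *episodes*, each consisting of *epochs* $j=1,2,\dots$ of planned length $n_j$. For each $m\le j$, epoch $j$ is divided into $4^{j-m}$ consecutive *windows of level $m$*, each of length $n_m$.

> **Algorithm 2: `Audited Exp3+Avg`**
>
> Start each episode with $w^0$ uniform. **For** $j=1,2,\dots$:
>
> 1. Declare each window of level $m<j$ *active* independently with probability $2^{m-j}$.
> 2. Run Algorithm 1 on $(j,w^{j-1})$ to obtain $w^j$. Steps 3 and 4 take place during this run. In round $t$, put $y^j_t=N_t$. For $k<j$, put $y^k_t=w^k$ if the current window of level $k$ is active, and $y_t^k=0$ otherwise. Let
> $$z^m_t=\sum_{k=m}^jy^k_t .$$
> 3. In a spare round, draw $m$ uniformly from $\{0,\dots,j-1\}$. If the current window of level $m$ is active, perform an *$m$-audit*: draw $A_t\sim w^m$ and $B_t\sim z^m_t/|z^m_t|$ independently. Otherwise draw both actions from $\pi_t$ and ignore the outcome.
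> 4. At the end of each active window $J$ of level $m<j$, put $\kappa_m=\rho_m/(4K\Lambda^3)$ and compute
> $$X^m_t(i)=2j\kappa_m|z^m_t|\,\frac{\mathbb 1(t\text{ is an }m\text{-audit},\,A_t=i)}{w^m(i)}\,Y_t,$$
> $$U_J(i)=\sum_{t\in J}\Big(\operatorname{clip}(X^m_t(i))+\frac{\kappa_m\rho_m}{2Kw^m(i)}\Big).$$
> If $\max_iU_J(i)>60\Lambda$, raise an *alarm* and start a new episode in the next round.

The algorithm stops after round $T$. An epoch $j\ge2$ starts only if $n_{j-1}<T$. Hence every epoch satisfies
$$4^j\le2T,\qquad j+1\le\Lambda,\qquad \tfrac14\le|z^m_t|\le\Lambda .\tag{4.1}$$

## 5 Theoretical Results

### 5.1 Nearly Stationary Setting

In this section rounds are numbered from the start of a run of Algorithm 1.

**Theorem 5.1.** *Run Algorithm 1 at a level $j$ with $4^j\le2T$. With probability at least $1-(K+1)e^{-\Lambda}$, the following holds for every round $t$ and every preference matrix $D$. If $w^{j-1}$ is $(j-1)$-balanced for $D$ and $\|D^s-D\|\le\rho_j$ for all $s\le t$, then:*

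*(a) $(DN_s)_i\le26\Lambda\rho_j$ for all $i$ and all $s\le t+1$;*

*(b) if $t=n_j$, the output $w^j$ is $j$-balanced for $D$.*

*Proof.* We use the following technical lemma, proved in Appendix A.

**Lemma 5.1.** *For all real $x$, $e^{\operatorname{clip}(x)}\le1+x+x^2$. Let $(X_t)$ be an adapted sequence with conditional means $\mu_t$, whose conditional second moments are bounded by predictable variables $v_t$. For each choice of sign, with probability at least $1-e^{-\Lambda}$,*
$$\pm\sum_{s\le t}\big(\operatorname{clip}(X_s)-\mu_s\big)\le\sum_{s\le t}v_s+\Lambda\qquad\text{for all }t.$$

*Deterministic bounds.* We have $|N_1|=1/4+\rho^2\le1/2$ and $|N_t|\le1$, so $\pi_t\ge N_t$. Cauchy–Schwarz gives $b_t\ge1$. Therefore $\alpha_t\le h\le N_t(i)/2$ and $v_t(i)\le1/4$. Since $y\le2\ln(1+y)$ on $[0,1]$,
$$\sum_s\frac{\alpha_sp_s(i)}{N_s(i)}\le2\sum_s\ln\frac{N_{s+1}(i)}{N_s(i)}\le2\ln(K4^j)\le\Lambda .\tag{5.1}$$

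*Moments.* Write $\mathbb E_t$ for expectation given the history before round $t$. Then
$$\mu_t(i):=\mathbb E_t[X_t(i)]=\frac{\alpha_t}\rho(D^tp_t)_i,$$
$$\mathbb E_t[X_t(i)^2]\le\frac{2\alpha_t^2}{\rho^2\pi_t(i)}\sum_a\frac{p_t(a)^2}{\pi_t(a)}\le\frac{2\alpha_t^2b_t}{\rho^2N_t(i)}\le v_t(i).$$
The last step uses $\alpha_tb_t\le h$. Also $|\mu_t(i)|\le h/\rho\le1/8$, and skew-symmetry gives $\sum_ip_t(i)\mu_t(i)=0$.

*Upper bound on the total weight.* Let $q_{t+1}$ and $x_{t+1}$ be the values of $q$ and $x$ after round $t$. Step 3 multiplies $|q|$ by
$$F_t=\sum_ip_t(i)\exp\big(\operatorname{clip}(X_t(i))+3v_t(i)\big).$$
By Lemma 5.1 and the inequality $e^{3v}\le1+5v$ on $[0,1/4]$,
$$\mathbb E_t[F_t]\le\sum_ip_t(i)\big(1+5v_t(i)\big)\big(1+\mu_t(i)+v_t(i)\big)\le1+8\langle p_t,v_t\rangle .$$
Thus $\prod_{s\le t}F_se^{-8\langle p_s,v_s\rangle}$ is a non-negative supermartingale. By (5.1), $\sum_s\langle p_s,v_s\rangle\le\Lambda$. Ville's inequality now shows that, with probability at least $1-e^{-\Lambda}$, $\sum_{s\le t}\ln F_s\le9\Lambda$ for all $t$.

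Consider one halving in step 4, with $x(i)$ denoting the record before it. The halving changes $\ln|q|$ by $\ln(1-q(i)/(2|q|))\le-x(i)/2$, and it raises $|x|$ by $x(i)$. Consequently,
$$\ln|q_{t+1}|\le\ln K+9\Lambda-\frac{|x_{t+1}|-1}2.\tag{5.2}$$

*Lower bound on each weight.* Action $i$ is halved only while $x(i)<1$. So step 4 terminates, and all halvings together divide $q(i)$ by at most $2K$. By Lemma 5.1, with probability at least $1-Ke^{-\Lambda}$, for all $i$ and $t$,
$$\ln q_{t+1}(i)\ge\sum_{s\le t}\big(\mu_s(i)+2v_s(i)\big)-\Lambda-\ln(2K).\tag{5.3}$$

*Combining the bounds.* Suppose that (5.2) and (5.3) hold, and that $D$ and $t$ satisfy the hypotheses. Replacing each $D^s$ by $D$ changes $\sum_{s\le t}\mu_s(i)$ by at most $\sum_s\alpha_s\le1$. Using $q_{t+1}(i)\le|q_{t+1}|$ and $\ln(2K^2)+3/2\le2\Lambda$, we obtain
$$\frac1\rho\big(D(N_{t+1}-N_1)\big)_i+2\sum_{s\le t}v_s(i)+\frac{|x_{t+1}|}2\le12\Lambda .\tag{5.4}$$
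As $w^{j-1}$ is balanced, $(DN_1)_i\le13\Lambda\rho+\rho^2\le14\Lambda\rho$. Hence
$$(DN_{t+1})_i+2\rho\sum_{s\le t}v_s(i)\le26\Lambda\rho .\tag{5.5}$$
The same argument applies to every earlier round, which proves (a).

For (b), let $t=n_j$ and average (5.4) over $i$ with respect to a von-Neumann winner $u$ of $D$. The first term becomes non-negative, since $u^\top D\ge0$ and $N_{t+1}\ge N_1$. It follows that $|x_{t+1}|\le24\Lambda$. Step 4 ensures $p_s\le x_{t+1}$ for all $s\le t$, so (5.1) gives
$$\sum_{s\le t}\alpha_sb_s\le\sum_ix_{t+1}(i)\sum_{s\le t}\frac{\alpha_sp_s(i)}{N_s(i)}\le24\Lambda^2 .$$
If $|N_{t+1}|<1$, every round had $\alpha_sb_s=h$. The left-hand side would then be $n_jh=25\Lambda^2$, a contradiction. Thus $|N_{t+1}|=1$, which gives $w^j=N_{t+1}$ and $\sum_s\alpha_s\ge1/2$. Since $N_s\le w^j$, we have $2\sum_sv_s(i)\ge1/(Kw^j(i))$. Inserting this into (5.5) gives (3.1). ∎

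### 5.2 Non-Stationary Setting

**Theorem 5.2.** *There is a universal constant $C$ such that, for every sequence of preference matrices and every fixed choice of their von-Neumann winners, Algorithm 2 satisfies*
$$\mathbb E[R_S(T)]\le C\Lambda^5\sqrt{KST}.$$

*Proof.* If $T<n_0$, then $R_S(T)\le T\le\sqrt{n_0T}$ and we are done. Assume $T\ge n_0$. Define
$$\theta_m=250K\Lambda^52^m,\qquad \Theta(n)=\theta_0\sqrt{n/n_0}\le36\Lambda^4\sqrt{Kn},$$
so that $\Theta(n_m)=\theta_m$. For a window $J$ of level $m$, write $\theta(J)=\theta_m$.

*Good epochs.* Condition on the history at the start of an epoch of level $j$. For the analysis, let the epoch continue to its planned end, or to round $T$ if that is earlier, regardless of alarms. This continuation agrees with the real epoch up to the first alarm. Its sequence $(N_t)$ depends only on the outcome matrices and on the internal randomness of Algorithm 1. In particular, $(N_t)$ is independent of which windows are active.

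Given the activations and the past, in an active window of level $m$ we have, by (4.1),
$$\mathbb E_t[X^m_t(i)]=\kappa_m(D^tz^m_t)_i,\qquad \mathbb E_t[X^m_t(i)^2]\le\frac{2\kappa_m^2\Lambda^3}{w^m(i)}=\frac{\kappa_m\rho_m}{2Kw^m(i)} .$$
Call the epoch *good* if the event of Theorem 5.1 holds and if, for every active window $J\subseteq[T]$ of level $m<j$ and every $i$,
$$\kappa_m\sum_{t\in J}(D^tz^m_t)_i-\Lambda\ \le\ U_J(i)\ \le\ \kappa_m\sum_{t\in J}\Big((D^tz^m_t)_i+\frac{\rho_m}{Kw^m(i)}\Big)+\Lambda .\tag{5.6}$$
There are at most $T$ such windows. By Theorem 5.1 and Lemma 5.1, the epoch fails to be good with probability at most $3KTe^{-\Lambda}\le T^{-6}$.

We first show that alarms require drift.

**Lemma 5.2.** *If all epochs are good, there are at most $S$ episodes.*

*Proof.* Suppose that an episode occupies a stable interval $[t_0,t_1]$ and ends with an alarm in epoch $j$. Its length is at least $n_{j-1}$. For $j=1$ this holds because an alarm needs a complete window. With $D=D^{t_0}$, stability gives
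$$\|D^t-D\|\le\sqrt{K/n_{j-1}}\le\rho_j\qquad\text{for all }t\in[t_0,t_1].$$
By induction with Theorem 5.1(b), each $w^k$ with $k<j$ is $k$-balanced for $D$. By part (a), $(DN_t)_i\le26\Lambda\rho_j$ during epoch $j$.

Let $J$ be the window that raises the alarm, and $m$ its level. For $t\in J$ we have $y^m_t=w^m$, so
$$(D^tz^m_t)_i+\frac{\rho_m}{Kw^m(i)}\le\Lambda\rho_j+\sum_{k=m}^j26\Lambda\rho_k\le53\Lambda\rho_m .$$
Then (5.6) yields
$$U_J(i)\le53\Lambda\rho_m\kappa_mn_m+\Lambda=662.5+\Lambda\le60\Lambda ,$$
contradicting the alarm. So every episode that ends in an alarm is unstable, and straddles one of the $S-1$ boundaries between segments. ∎

Next we show that a passed audit certifies small loss. Some care is needed because $u_t$ can jump in every round, even inside a segment.

**Lemma 5.3.** *In a good epoch, let $J$ be an active window of level $m<j$ contained in a segment. If $\max_iU_J(i)\le60\Lambda$, then $\sum_{t\in J}\langle\ell_t,z^m_t\rangle\le\theta_m$.*

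*Proof.* By (5.6), for every $i$,
$$\sum_{s\in J}(D^sz^m_s)_i\le61\Lambda/\kappa_m=244K\Lambda^42^m .$$
Fix $t\in J$ and average over $i$ with respect to $u_t$. As $\|D^s-D^t\|\le\rho_m$ on $J$,
$$\sum_{s\in J}\langle\ell_t,z^m_s\rangle\le244K\Lambda^42^m+n_m\Lambda\rho_m\le250K\Lambda^42^m .$$
On $J$, the vectors $y^k_s$ with $m\le k<j$ are constant, and $N_s$ is coordinatewise non-decreasing. Hence $z^m_s\ge z^m_t$ for $s\ge t$. Let $t_J$ be the last round of $J$. Since $\ell_t\ge0$,
$$\langle\ell_t,z^m_t\rangle\le\frac{250K\Lambda^42^m}{t_J-t+1}.$$
Sum over $t\in J$ and use $1+\ln T\le\Lambda$. ∎

For a set $J$ of rounds in an epoch, let $c_k(J)=\sum_{t\in J}\langle\ell_t,y^k_t\rangle$. The next lemma covers the cost of learning ($k=j$) and the cost of the audits themselves ($k<j$).

**Lemma 5.4.** *Let $P$ be the set of rounds actually played in an epoch of level $j$. Conditionally on the history at its start, for every $0\le k\le j$,*
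$$\mathbb E[c_k(P)]\le33\,\theta_j+13\,\mathbb E\Big[\sum_{\text{segments }I\subseteq P}\Theta(|I|)\Big].$$

*Proof.* Regard the single window of level $j$ as active. In the continued epoch, call a window $J$ *heavy* if its level is below $k$, it is contained in a segment, and $c_k(J)>\theta(J)$. No window of level 0 is heavy, because $n_0\le\theta_0$. For an interval $J$, let $H(J)$ be the sum of $\theta(J')$ over the heavy windows $J'\subseteq J$.

*Step 1: single windows.* A window $J$ of level $m<k$ contained in a segment satisfies
$$c_k(J)\le\theta_m+2H(J).\tag{5.7}$$
This is immediate if $J$ is not heavy. Otherwise, induction over its four subwindows gives
$$c_k(J)\le4\theta_{m-1}+2\big(H(J)-\theta_m\big)=2H(J).$$
Now let $J$ be a window of level $k$ contained in a segment. If it is inactive, $c_k(J)=0$. If it is active, $c_k(J)\le2\theta_k+2H(J)$. This follows from (5.7) applied to its four subwindows, or from $n_0\le\theta_0$ when $k=0$.

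*Step 2: covering $P$.* For each segment $I$, take the maximal windows contained in $I\cap P$. There are at most six of each level, so their values $\theta(J)$ sum to at most $12\Theta(|I\cap P|)$. The number of rounds left uncovered is at most $\min\{2n_0,|I\cap P|\}\le\Theta(|I\cap P|)$.

Split the maximal windows of level above $k$ into windows of level $k$, and apply Step 1. With $a_k$ the number of active windows of level $k$,
$$c_k(P)\le13\sum_I\Theta(|I\cap P|)+2\theta_ka_k+2H(P).\tag{5.8}$$
At most two segments meet $P$ without lying inside it, and they contribute at most $26\theta_j$ to the first term. For the second term, $\mathbb E[a_k]=2^{j-k}$, so its expectation is $2\theta_j$.

*Step 3: heavy windows.* The set of heavy windows is determined by $(N_t)$ if $k=j$, and by the activations of level $k$ if $k<j$. In both cases it is independent of the activations below level $k$. Condition on this set, and list its members $J_1,J_2,\dots$ in order of their last rounds, breaking ties by level. They are active independently, with probabilities $\theta(J_r)/\theta_j$. Let $\nu$ be the first active index, or $\infty$ if there is none. Then
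$$\mathbb E\Big[\sum_{r\le\nu}\theta(J_r)\Big]=\theta_j\sum_r\Pr[\nu=r]\le\theta_j .$$
If $J_\nu$ has level $m$, then $m<k$ and $z^m_t\ge y^k_t$. By Lemma 5.3, a good epoch therefore ends no later than the last round of $J_\nu$. At most one window of each level ends in that round, and $\sum_{m<j}\theta_m\le\theta_j$. So in a good epoch,
$$H(P)\le\theta_j+\sum_{r\le\nu}\theta(J_r).$$
The last term of (5.8) thus contributes at most $4\theta_j$ in expectation on the event that the epoch is good. The complementary event contributes at most $T\cdot T^{-6}\le\theta_j$ to $\mathbb E[c_k(P)]$. Adding $26+2+4+1=33$ proves the lemma. ∎

We now complete the proof of Theorem 5.2. Each distribution from which an action is drawn in round $t$ is coordinatewise at most $4z^0_t$. Hence the conditional expected regret of that round is at most $4\sum_{k\le j}\langle\ell_t,y^k_t\rangle$. Apply Lemma 5.4 to every epoch and to each of its at most $\Lambda$ levels. This gives
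$$\mathbb E[R_S(T)]\le4\Lambda\Big(33\,\mathbb E\Big[\sum_{\text{epochs}}\theta_j\Big]+13\sum_{\text{segments }I}\Theta(|I|)\Big).\tag{5.9}$$
By Cauchy–Schwarz, the last sum is at most $\Theta(ST)$.

Consider an episode of length $T_e$ whose last epoch has level $j$. It contributes at most
$$2\theta_j=4\Theta(n_{j-1})\le4\Theta(\max\{T_e,n_0\})$$
to the sum over epochs. Only the last episode can be shorter than $n_0$, so $\sum_e\max\{T_e,n_0\}\le2T$. With $E$ episodes, the sum over epochs is therefore at most $4\Theta(2ET)\le6\Theta(ET)$.

By Lemma 5.2 and a union bound over at most $T$ epochs, $E\le S$ with probability at least $1-T^{-5}$. Always $E\le T$. The expectation in (5.9) is thus at most $7\Theta(ST)$, and
$$\mathbb E[R_S(T)]\le976\,\Lambda\,\Theta(ST)\le36000\,\Lambda^5\sqrt{KST}.\qquad∎$$

### 5.3 Relation to Total Variation and Stationary Phases

**Theorem 5.3.** *Without knowing $L$ or $V$, Algorithm 2 satisfies*
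$$\mathbb E[R_W(T)]\le\mathbb E[R_S(T)]=O\Big(\log^5(KT)\,\min\Big\{\sqrt{KLT},\ \sqrt{KT}+(KV)^{1/3}T^{2/3}\Big\}\Big).$$
*In particular, this bounds the Condorcet dynamic regret whenever every $D^t$ has a Condorcet winner.*

*Proof.* Stationary phases are stable, so $S\le L$.

For the second bound, partition $[T]$ greedily from the left into maximal stable intervals $I_1,\dots,I_{S'}$. For $r<S'$, let $V_r=\sum_{t\in I_r}\|D^{t+1}-D^t\|$. Extending $I_r$ by one round destroys stability, so $V_r>\sqrt{K/(2|I_r|)}$. By Hölder's inequality,
$$S-1\le S'-1\le\sum_{r<S'}V_r^{2/3}\Big(\frac{2|I_r|}K\Big)^{1/3}\le V^{2/3}\Big(\frac{2T}K\Big)^{1/3}.$$
Substitute both bounds into Theorem 5.2. ∎

### 5.4 Lower Bound

Saha and Gupta (2022) give matching lower bounds for strong regret. For completeness, we include the standard argument in a form that also covers weak regret.

**Theorem 5.4.** *Let $3\le K\le T$, and let $L_0\le T/K$ be a positive integer. For every learner there is a sequence of matrices with Condorcet winners such that*
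$$L\le L_0,\qquad V\le(L_0-1)\sqrt{KL_0/T},\qquad \mathbb E[R_W(T)]\ge\sqrt{KL_0T}/51 .$$

*Proof.* Use $L_0$ blocks of length $n=\lfloor T/L_0\rfloor$, and keep the last matrix for any remaining rounds. Put $\gamma=\sqrt{K/n}/6$. In each block, draw a winner $a$ uniformly and independently. Set $D_{ai}=-D_{ia}=\gamma$ for $i\ne a$, and set all other entries to zero. Outcomes between distinct actions take values $\pm1$. Each change adds at most $2\gamma\le\sqrt{KL_0/T}$ to $V$.

Fix a block and condition on the earlier history. Let $\tau_a$ count the rounds of the block in which $a$ is played. Write $\mathbb E_a$ for expectation when $a$ is the winner, and $\mathbb E_0$ for expectation under the zero matrix. The Kullback–Leibler divergence of the latter law from the former is at most $\gamma^2\mathbb E_0[\tau_a]$. By Pinsker's inequality, Jensen's inequality and $\sum_a\tau_a\le2n$,
$$\frac1K\sum_a\mathbb E_a[\tau_a]\le\frac{2n}K+n\gamma\sqrt{\frac nK}\le\frac{5n}6 .$$
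Each round without $a$ has weak regret $\gamma$, so the block costs at least $\sqrt{Kn}/36$ in expectation. Sum over the blocks, use $n\ge T/(2L_0)$, and fix a sequence of winners that attains at least the average. ∎

Given a variation budget $V_0\le T/K$, take $L_0=\max\{1,\lfloor(V_0^2T/K)^{1/3}\rfloor\}$. Then $V\le V_0$, and the regret is $\Omega(\sqrt{KT}+(KV_0)^{1/3}T^{2/3})$. Both bounds in Theorem 5.3 are therefore optimal up to logarithmic factors in these ranges, even among learners that are told the budget.

## 6 Discussion

Adapting to unknown drift in duelling bandits costs at most logarithmic factors. It requires no transitivity, dominant action or Condorcet winner. Outside the SST and STI class, this lowers the best published exponent of $T$ from $3/4$ to the optimal $2/3$, with optimal dependence on $K$ and $V$.

The non-negativity of the von-Neumann loss takes the place of transitivity. In Theorem 5.1 it bounds the sum of the records, which keeps learning from the running average cheap. In Lemma 5.3 it turns a guarantee for a mixture into a guarantee for each of its components.

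There are limitations. The environment is oblivious and the bounds hold in expectation. The quantity $L$ counts changes of the matrix, so our bound in $L$ is incomparable with bounds that count only changes of the winner. We have not optimised the constants or the power of the logarithm, and we report no experiments.

## Appendix A: Proof of Lemma 5.1

For $|x|\le1$, the inequality $e^x\le1+x+x^2$ is standard. For $x>1$, we have $1+x+x^2>3>e$. For $x<-1$, we have $1+x+x^2>1>e^{-1}$. This proves the first claim.

Since $\operatorname{clip}$ is odd, for either sign
$$\mathbb E_t\big[e^{\pm\operatorname{clip}(X_t)}\big]\le1\pm\mu_t+v_t\le e^{\pm\mu_t+v_t}.$$
Therefore
$$\exp\Big(\pm\sum_{s\le t}\big(\operatorname{clip}(X_s)-\mu_s\big)-\sum_{s\le t}v_s\Big)$$
is a non-negative supermartingale starting at 1. By Ville's inequality, the probability that it ever exceeds $e^\Lambda$ is at most $e^{-\Lambda}$. ∎
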